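# Convergence rate of ordinal comparison for finite-state discrete event systems without a regeneration assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie proved that ordinal comparison of time averages converges exponentially for regenerative systems with bounded rewards and light-tailed cycles. We extend this theorem to finite-state generalized semi-Markov processes with bounded rewards in which at most one active clock has a distribution without a density. If the clocks have exponential moments, ergodicity alone implies exponential convergence. No regeneration, irreducibility, positivity of densities or positivity of speeds is assumed. The conclusion can fail with two simultaneous deterministic clocks.

We also treat heavy-tailed clocks, assuming that the reward rate is constant in each state where only such clocks run. The rate is then governed by a ranking margin, computed in systems where finitely many heavy-tailed clocks never expire. A positive margin gives exponential convergence with no moment condition on those clocks. For independent ergodic designs with nonzero margins and tails of Pareto (with finite mean), lognormal, Weibull or light type, we decide whether convergence is exponential. When it is not, we find the exact order of the logarithm of the error probability.

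## 1. Introduction

Ordinal optimization [12] ranks candidate designs by simulation and retains the apparent leaders. It rests on the observation that a ranking becomes reliable much sooner than the performance estimates become accurate. Dai [5] expressed this as an exponential convergence rate.

Xie [17] studied the probability that at least $r$ of the observed top-$k$ designs belong to the true top $m$. His main result on time averages [17, Theorem 6.3] shows that this probability tends to one exponentially fast under three conditions: each design has i.i.d. regeneration cycles, the delay and the cycle lengths have exponential moments, and the reward rate is bounded. For more general systems he gave an informal argument.

A simulation model, however, is specified by states, events and clock distributions. When several non-exponential clocks overlap, there may be no instant at which they all restart. Even when cycles are available, one heavy-tailed clock can destroy their exponential moments.

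Later work has followed three lines.

- **Ordinal comparison.** Dai and Chen [6] studied dependent designs. Glynn and Juneja [9] obtained exact exponents from large deviation properties of the estimators. Blanchet, Liu and Zwart [1] treated heavy-tailed independent samples.
- **Deviations of time averages.** Large deviation principles and bounds are known for renewal and cumulative processes [4, 15, 18] and for Markov renewal processes [13, 16]. Several allow heavy tails. In these models a single clock restarts at every transition.
- **Concurrent clocks.** Glynn and Haas [7] proved laws of large numbers and central limit theorems for irreducible generalized semi-Markov processes with positive speeds, under a positivity condition on density components. They studied infinite-mean clocks in [8]. Brázdil, Krčál, Křetínský and Řehák [2] proved that state frequencies exist for unit-speed systems with one unrestricted deterministic event and densities that are continuous and positive on intervals. They also showed that two deterministic events can destroy this property.

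This paper derives the convergence rate for systems with concurrent clocks directly from their clock distributions. Throughout, the state space is finite, the reward is bounded, and at most one active clock lacks a density. The contributions are as follows.

1. Ergodicity and exponential moments of the clocks imply exponential convergence, under any dependence between designs (Theorem 5.1). Xie's theorem is recovered from the case of one state and one event.
2. The allowance of one clock without a density cannot be raised to two (Property 5.1).
3. Suppose the reward rate is constant in each state where only heavy-tailed clocks run. If a certain margin is positive, convergence is exponential, even when these clocks have infinite means. If the margin is negative, the designs are independent and the heavy tails are $e^{-o(t)}$, it is not exponential (Theorem 6.1).
4. In the same setting, for independent ergodic designs with ordered tail classes and nonzero margins, we identify the class that determines the rate (Theorem 6.2). It need not be the heaviest class.

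To our knowledge these results are new for concurrent clocks. Several ingredients of the proofs are not. The conditional independence of clock readings is standard [10]. Obtaining uniform ergodic estimates from compactness goes back at least to Breiman [3]. Our covering of the time axis follows the proof of the ergodic theorem by Katznelson and Weiss [14]. Treating heavy-tailed durations as infinite is familiar from fluid queues [19] and from [15, 16]. The additional step here is to separate short-lived from long-lived clocks at a scale chosen on each sample path. This makes compactness usable even though clocks may be suspended, or may run, for arbitrarily long periods.

Section 2 defines the model, and Section 3 gives its basic properties. Section 4 proves the general upper and lower bounds. Sections 5 and 6 apply them to light-tailed and heavy-tailed clocks.

## 2. Index dynamics and system model

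### 2.1. Confidence probability

There are $N$ designs $\theta_1,\dots,\theta_N$. Design $\theta$ has reward rate $l_u(\theta)$ and sample performance

$$L(\theta,t)=\frac1t\int_0^t l_u(\theta)\,du .$$

At time $t$ the designs are ranked by decreasing $L(\theta,t)$, with ties broken arbitrarily. Let $I_t=I_t(r,k,m)$ equal 1 if the first $k$ include at least $r$ of $\theta_1,\dots,\theta_m$, and 0 otherwise. We take $1\le r\le\min(k,m)$ and $k-r+1\le N-m$, since otherwise $I_t$ is constant. The confidence probability is $1-P[I_t=0]$.

We use ergodicity in the following weak form.

**(A)** $L(\theta_j,t)\to J(\theta_j)$ in probability, where $J(\theta_1)>\dots>J(\theta_N)$ are constants.

The designs may be arbitrarily dependent unless independence is stated. We omit $\theta$ when discussing one design.

### 2.2. Discrete event systems

Each design is a generalized semi-Markov process with a finite state set and a finite event set $\mathcal E$, where $d=|\mathcal E|$. State $s$ has a set $\mathcal E(s)$ of active events, with speeds $v(s,e)\ge0$. An active event *runs* if its speed is positive, and at least one event runs in each state. After rescaling the clocks, all positive speeds lie in $[v_0,1]$ for some $v_0>0$.

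Event $e$ has a clock distribution $F_e$ on $(0,\infty)$, with tail $\bar F_e=1-F_e$ and generic variable $X_e$. The inputs are independent variables $X_{n,e}\sim F_e$ for $n\ge0$, and $U_n$ uniform on $(0,1)$ for $n\ge1$.

The system starts at $T_0=0$ in a fixed state $S_0$ and evolves as follows.

- At $T_n$, each event of $\mathcal E(S_n)$ without a surviving clock receives a clock with *label* $(n,e)$ and reading $X_{n,e}$.
- The readings decrease at their speeds until the first time $T_{n+1}$ at which some reach zero. These clocks *fire*, and their events form a set $E_{n+1}^*$.
- The next state $S_{n+1}$ is a measurable function of $(S_n,E^*_{n+1},U_{n+1})$. Fired clocks are removed, and clocks whose events are no longer active are cancelled. The others survive.

A clock *lives* from its setting up to, but not including, its removal. Its *age* is the time since its setting. Its *work* is the amount by which its reading has decreased.

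For a bounded measurable function $\varphi$, the reward rate is

$$l_u=\varphi(S_n,\;T_{n+1}-T_n,\;U_{n+1},\;u-T_n),\qquad T_n\le u<T_{n+1}.$$

A state $s$ is *plain* if $\varphi(s,\cdot)$ is constant. In the usual case $l_u=g(S_n)$, every state is plain. The more general form is there to include regenerative processes with arbitrary rewards inside a cycle.

An event and its clocks are *exceptional* if $F_e$ is not absolutely continuous. Our structural assumption is:

**(B)** Each set $\mathcal E(s)$ contains at most one exceptional event.

### 2.3. Jammed systems and the ranking margin

A *scale* is an increasing, concave, unbounded function $\Lambda$ on $[0,\infty)$ with $\Lambda(0)=0$. Event $e$ is *$\Lambda$-light* if

$$E\big[X_e\exp(c\Lambda(X_e))\big]<\infty\quad\text{for some }c>0 .$$

For $\Lambda(t)=t$ this means that $X_e$ has an exponential moment. For $\Lambda(t)=\log(1+t)$ it means that $X_e$ has a moment of some order greater than one.

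A set $H\subset\mathcal E$ is *admissible* if every state whose running events all belong to $H$ is plain. The empty set is always admissible, and subsets of admissible sets are admissible.

Let $H$ be admissible and let $\Gamma$ be a finite set of labels with events in $H$. The *jammed system* $\Gamma$ is obtained by replacing $X_{n,e}$ with $\infty$ for $(n,e)\in\Gamma$. If all running clocks are infinite, the system stays in its current plain state forever. Write $L^\Gamma(t)$ for its time average, and define

$$J_H^+=\sup_\Gamma\ \operatorname{ess\,sup}\ \liminf_{t\to\infty}L^\Gamma(t),\qquad
J_H^-=\inf_\Gamma\ \operatorname{ess\,inf}\ \limsup_{t\to\infty}L^\Gamma(t). \tag{1}$$

Under (A), $J^+_\emptyset=J^-_\emptyset=J$.

For several designs, we regard their event sets as disjoint and let $H$ be a union of admissible sets, one for each design. The *ranking margin* is

$$\begin{aligned}\Delta_H={}&\big(r\text{-th largest of }J_H^-(\theta_j),\ j\le m\big)\\ &-\big((k-r+1)\text{-th largest of }J_H^+(\theta_j),\ j>m\big).\end{aligned} \tag{2}$$

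Below, $c$ and $C$ denote positive constants that do not depend on $t$ and may change from line to line.

## 3. Basic properties of the clocks

Let $K(t)=\max\{n:T_n\le t\}$.

**Lemma 3.1.** There is $\nu\ge1$ such that the following hold for the original system and for every jammed system.

a) $P[K(t)\ge\nu t]\le e^{-ct}$, and almost surely $K(t)<\nu t$ for all large $t$.

b) If $H$ is admissible and the events outside $H$ have finite means, then almost surely the longest sojourn in a non-plain state begun by time $t$ is $o(t)$.

*Proof.* Choose $\delta\in(0,1]$ with $\sum_eP[X_e<\delta]\le1/4$. Let $Z_n$ count the labels $(j,e)$ with $j<n$ and $X_{j,e}<\delta$.

If $T_n<\infty$, at least $n$ clocks have fired by $T_n$. Each lived at least as long as its initial reading, and at most $d$ clocks live at once. Hence $dT_n\ge\delta(n-Z_n)$. Hoeffding's inequality [11] gives $P[Z_n\ge n/2]\le e^{-n/(8d)}$. Taking $\nu=2d/\delta$ and applying the Borel–Cantelli lemma proves a).

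In a non-plain state some event outside $H$ runs. The sojourns in b) are therefore at most

$$v_0^{-1}\max\{X_{n,e}:n\le K(t),\ e\notin H\}.$$

This is $o(t)$ by a), because $X_{n,e}/n\to0$ almost surely when the mean is finite. ∎

The same argument excludes explosion from any positive initial readings.

The *record* of the system is its initial state together with the sequence $(T_n,E_n^*,U_n)$. Let $\mathcal F_t$ be generated by the record up to time $t$. It determines the labels, ages and works of the living clocks, but in general not their readings. Write $F_e^w$ for the law of $X_e-w$ given $X_e>w$.

**Lemma 3.2.** Let $\sigma$ be a finite stopping time of $(\mathcal F_t)$. Given $\mathcal F_\sigma$, the readings at $\sigma$ are independent, and a clock with event $e$ and work $w$ has reading distributed as $F_e^w$. The inputs with indices greater than $K(\sigma)$ retain their original law and are independent of these readings and of $\mathcal F_\sigma$.

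*Proof.* We first take $\sigma=T_n$ and use induction. The case $n=0$ is immediate.

Let $C_e$ be the readings at $T_n$, and let $A$ be a nonempty set of running events. The event $E_{n+1}^*=A$ means that the ratios $C_e/v(S_n,e)$, $e\in A$, have a common value $\tau$, and that $C_e>v(S_n,e)\tau$ for the other active events. Given $(C_e)_{e\in A}$, this is a product condition on the other readings. They therefore remain independent, with the stated residual laws. The new inputs are independent of all these variables, which completes the induction.

Now take a general $\sigma$. No information arrives between transitions, so there is an $\mathcal F_{T_n}$-measurable time $\varsigma_n\in[T_n,\infty]$ such that $\{K(\sigma)=n\}=\{\varsigma_n<T_{n+1}\}$, with $\sigma=\varsigma_n$ on this event. For finite $\varsigma_n$, the event is again a product condition, namely $C_e>v(S_n,e)(\varsigma_n-T_n)$ for all active $e$. It involves no input of index greater than $n$. The result follows. ∎

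We also need a standard truncation estimate.

**Lemma 3.3.** Let $\Lambda$ be a scale. Let $Z,Z_1,Z_2,\dots$ be nonnegative i.i.d. variables with $E[Ze^{c_0\Lambda(Z)}]<\infty$ for some $c_0>0$. For every $b>E[Z]$,

$$P[Z_1+\dots+Z_n\ge bn]=O(e^{-c\Lambda(n)}).$$

*Proof.* By dominated convergence, choose $c_1>0$ with $b':=E[Ze^{c_1\Lambda(Z)}]<b$. Then

$$P\big[\max_{i\le n}Z_i>n\big]\le nP[Z>n]\le b'e^{-c_1\Lambda(n)}.$$

Put $\lambda=c_1\Lambda(n)/n$ and $Z'=\min(Z,n)$. Concavity gives $\lambda Z'\le c_1\Lambda(Z)$. Since $e^x\le1+xe^x$, we have $E[e^{\lambda Z'}]\le1+\lambda b'$. By Markov's inequality, the sum of the truncated variables reaches $bn$ with probability at most $\exp(-c_1(b-b')\Lambda(n))$. ∎

## 4. Convergence rate in the general case

In Sections 4.1–4.4 we consider one design. After an affine change of the reward, we may assume $0\le\varphi\le1$.

### 4.1. A uniform estimate on finite windows

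Assume (B). Let $H$ be admissible, and suppose the events outside $H$ have finite means. Fix $a>J_H^+$, a number $\eta\in(0,1)$, and integers $M,W_0\ge1$.

Call a living clock *new* if its age is zero, *young* if its age lies in $(0,M)$, and *old* if its age is at least $M$. Let $\sigma_i$ be the first time $u\ge iM$ at which no exceptional clock is young. This is a stopping time, and

$$iM\le\sigma_i<(i+1)M. \tag{3}$$

To see this, suppose an exceptional clock is young at $iM$. By (B), it is the only exceptional clock for as long as it lives. Before $(i+1)M$ it either becomes old or is removed, and at its removal any living exceptional clock is new.

For each non-exceptional event choose $q_e$ with $\bar F_e(q_e)=\eta$. Call the index $i$ *regular* if every young clock at $\sigma_i$ has work at most the corresponding $q_e$.

Consider a record started at time zero in a state $s$, with a distinguished set $D\subset\mathcal E(s)$. For integers $j\ge1$, define two quantities.

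- $A_j$ is the reward over $[0,j]$, except that the reward rate is replaced by 1 in the first sojourn and in the sojourn containing $j$, whenever the state of that sojourn is not plain.
- $V_j$ is the total work done during $[0,j]$ on the initial clocks of the events in $D\setminus H$.

Both are determined by the record up to time $j$. For integers $W\ge W_0$, put

$$B_W=\{A_j>aj\text{ for all }j=W_0,\dots,W\}\cap\{V_W<1/W\}.$$

These events decrease to

$$B_\infty=\{A_j>aj\text{ for all }j\ge W_0\}\cap\{V_j=0\text{ for all }j\}.$$

We apply these definitions to the record seen from $\sigma_i$, taking $D$ to be the events of the clocks that are old at $\sigma_i$. Then $A_j$ is an upper bound on the actual reward over $[\sigma_i,\sigma_i+j]$.

Let $Y_i$ be the indicator that the following three conditions all hold: $i$ is regular, no clock old at $\sigma_i$ fires in $(\sigma_i,\sigma_i+W]$, and the record seen from $\sigma_i$ belongs to $B_W$.

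**Lemma 4.1.** For every $\varepsilon>0$ there is an integer $W\ge W_0$ such that, for all $i$,

$$P[Y_i=1\mid\mathcal F_{\sigma_i}]\le\varepsilon\quad\text{almost surely.}$$

*Proof.* Let $\mathcal X$ be the set of triples $x=(s,D,w)$, where $D\subset\mathcal E(s)$ and $w=(w_e)_{e\in\mathcal E(s)\setminus D}$. We require $w_e=0$ for exceptional $e$, and $0\le w_e\le q_e$ otherwise. Thus $\mathcal X$ is a finite disjoint union of compact boxes.

Let $\mu_x$ be the law of the record started in $s$, with infinite readings on $D$ and independent readings of laws $F_e^{w_e}$ elsewhere. If $F_e$ has density $f_e$, then $F_e^w$ has density $f_e(w+\cdot)/\bar F_e(w)$ on $(0,\infty)$. Translation is continuous in $L^1$, and $\bar F_e\ge\eta$ on $[0,q_e]$. Hence $x\mapsto\mu_x$ is continuous in total variation on each box. In particular, $x\mapsto\mu_x(B_W)$ is continuous for every $W$, including $W=\infty$.

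Let $\hat\omega_i$ be the continuation from $\sigma_i$ obtained by making the old clocks infinite, while leaving all other readings and later inputs unchanged. When $i$ is regular, Lemma 3.2 shows that its conditional law is $\mu_{x_i}$, for an $\mathcal F_{\sigma_i}$-measurable point $x_i\in\mathcal X$.

We claim that

$$P[\hat\omega_i\in B_\infty]=0. \tag{4}$$

Let $\Gamma$ be the random set of labels of the old clocks whose events belong to $H$. None of them has fired, so jamming $\Gamma$ leaves the record up to $\sigma_i$ unchanged. If $\hat\omega_i\in B_\infty$, the other old clocks never run in $\hat\omega_i$, so their readings have no effect on it. In that case $\hat\omega_i$ is exactly the record of the jammed system $\Gamma$ seen from $\sigma_i$.

Lemma 3.1 b) holds simultaneously for the countably many finite sets of labels. It gives $A_j(\hat\omega_i)=jL^\Gamma(j)+o(j)$. Consequently

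$$\liminf_{t\to\infty}L^\Gamma(t)\ge a>J_H^+ .$$

By (1), this has probability zero for each fixed $\Gamma$. A countable union proves (4).

It follows that, almost surely when $i$ is regular, $x_i$ lies in the compact set

$$\mathcal X_0=\{x\in\mathcal X:\mu_x(B_\infty)=0\}.$$

On $\mathcal X_0$ the continuous functions $\mu_x(B_W)$ decrease to zero. By Dini's theorem, some $W$ makes them at most $\varepsilon$ throughout $\mathcal X_0$.

Finally, if $Y_i=1$, no old clock fires in the window. The actual continuation then agrees with $\hat\omega_i$ on $[0,W]$, and so $\hat\omega_i\in B_W$. This proves the lemma. ∎

### 4.2. The upper bound

**Theorem 4.1.** Assume (B). Let $\Lambda$ be a scale and $H$ an admissible set such that every event outside $H$ is $\Lambda$-light. For every $\varepsilon>0$ there is $c>0$ such that

$$P[L(t)\ge J_H^++\varepsilon]+P[L(t)\le J_H^--\varepsilon]=O(e^{-c\Lambda(t)}).$$

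*Proof.* It suffices to bound the first term, since the second follows by replacing $\varphi$ with $1-\varphi$. We fix $\varepsilon\in(0,1)$, put $a=J_H^++\varepsilon$, and prove the bound with $32\varepsilon$ in place of $\varepsilon$.

*Step 1: choice of parameters.* Let $R=\lceil d/\varepsilon\rceil$ and $M_1=1$. For $p=1,\dots,R$, make the following choices in order.

- Put $\eta_p=\varepsilon/(d\nu M_p)$ and $W_{0,p}=\lceil M_p/\varepsilon\rceil$.
- Take $W_p$ from Lemma 4.1, applied with $a,\eta_p,M_p,W_{0,p}$ and $\varepsilon$.
- Put $h_p=W_p+1$ and $\beta_p=M_ph_pW_p$.
- Choose $z_p\ge1$ with $E[(X_e-z_p)^+]<\varepsilon/(d\nu\beta_p)$ for all $e\notin H$.
- Choose an integer $M_{p+1}\ge d\beta_pz_p/\varepsilon$. In particular, $M_{p+1}>M_p$.

All these numbers are deterministic and independent of $t$. Each level $p$ has its own $q_e$, $\sigma_i$ and $Y_i$. We suppress $p$ when working at one level.

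By (3), the window $[\sigma_i,\sigma_i+W]$ lies in $[iM,(i+h)M)$. Thus each instant belongs to at most $h$ windows. For large $t$, all windows with $iM<t$ lie in $[0,2t]$.

*Step 2: an event of high probability.* Let $t\ge1$ and $n_t=\lceil2\nu t\rceil\le3\nu t$. Let $\Omega_t$ be the event that $K(2t)<n_t$ and that, at every level,

$$\#\{n<n_t:X_{n,e}>q_e\}\le2\eta n_t\quad\text{for all non-exceptional }e, \tag{5}$$

$$\sum_{n<n_t}(X_{n,e}-z)^+\le\frac{\varepsilon n_t}{d\nu\beta}\quad\text{for all }e\notin H, \tag{6}$$

$$\sum_{i:\,iM<t}Y_i\le\frac{3\varepsilon t}{M}. \tag{7}$$

The bound on $K(2t)$ and condition (5) fail with exponentially small probability, by Lemma 3.1 and Hoeffding's inequality. Condition (6) fails with probability $O(e^{-c\Lambda(t)})$, by Lemma 3.3.

For (7), note that $Y_i$ is $\mathcal F_{\sigma_{i+h}}$-measurable. Split the indices into residue classes modulo $h$. By Lemma 4.1 and the Azuma–Hoeffding inequality, the sum over a class of $n$ indices exceeds $2\varepsilon n$ with probability at most $e^{-2\varepsilon^2n}$. Each class has size of order $t$, and $2\varepsilon\lceil t/M\rceil\le3\varepsilon t/M$ for large $t$. So (7) also fails with exponentially small probability.

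There are finitely many levels, and $\Lambda(t)=O(t)$. Therefore

$$P[\Omega_t^c]=O(e^{-c\Lambda(t)}). \tag{8}$$

The rest of the proof concerns a fixed sample path in $\Omega_t$.

*Step 3: choice of a level.* The *span* of a clock is the length of its life within $[0,2t]$. The spans sum to at most $2dt$. Hence there is a level $p\le R$ at which the clocks with spans in $[M_p,M_{p+1})$ have total span at most $2\varepsilon t$.

Work at this level. Call those clocks *medium*, and call clocks with span at least $M_{p+1}$ *long*. Every clock that is old at some $\sigma_i$ with $iM<t$ is medium or long. Moreover,

$$\#\{\text{long clocks}\}\le\frac{2dt}{M_{p+1}}\le\frac{2\varepsilon t}{\beta z}. \tag{9}$$

*Step 4: counting bad indices.* Call an index $i$ with $iM<t$ *good* if

$$\int_{\sigma_i}^{\sigma_i+j}l_u\,du\le aj\quad\text{for some integer }j\in[W_0,W], \tag{10}$$

and *bad* otherwise. At a bad index, $A_j>aj$ for all these $j$. Each bad index therefore falls into at least one of five cases.

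a) *The index is not regular.* Some young clock at $\sigma_i$ then has initial reading greater than $q_e$. By (5), there are at most $6\varepsilon t/M$ such clocks. By (3), each is young at no more than two of the times $\sigma_i$. This case accounts for at most $12\varepsilon t/M$ indices.

b) *A medium clock is old at $\sigma_i$.* A clock of span $\lambda\ge M$ lives at no more than $\lambda/M+2\le3\lambda/M$ of the times considered. This case accounts for at most $6\varepsilon t/M$ indices.

c) *A long clock fires in the window.* By (9), this case accounts for at most $2h\varepsilon t/(\beta z)\le2\varepsilon t/M$ indices.

d) *The long clocks with events outside $H$ receive total work at least $1/W$ in the window.* A clock with initial reading $X$ receives work at most $z+(X-z)^+$. By (6) and (9), these clocks together receive work at most $5\varepsilon t/\beta$. This case accounts for at most $5hW\varepsilon t/\beta=5\varepsilon t/M$ indices.

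e) *None of a)–d) holds.* Then $i$ is regular and all old clocks are long. None of them fires in the window, and $V_W<1/W$. Hence $Y_i=1$. By (7), this case accounts for at most $3\varepsilon t/M$ indices.

In total, there are at most $28\varepsilon t/M$ bad indices.

*Step 5: covering the time axis.* Start at zero and move along the grid of multiples of $M$ until reaching or passing $t$.

From a point $iM$ with $i$ bad, move to $(i+1)M$. This step collects reward at most $M$.

From a point $iM$ with $i$ good, choose $j$ as in (10) and move to the first grid point at or after $\sigma_i+j$. This step has length $\ell\ge j\ge M/\varepsilon$. It collects reward at most $aj+2M\le(a+2\varepsilon)\ell$.

The procedure ends by time $t+W+2M$. Consequently

$$tL(t)\le(a+2\varepsilon)(t+W+2M)+28\varepsilon t .$$

Since there are finitely many levels, $L(t)<J_H^++32\varepsilon$ on $\Omega_t$ for all $t$ beyond a deterministic threshold. Together with (8), this completes the proof. ∎

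### 4.3. The lower bound

**Theorem 4.2.** Let $H$ be admissible. Suppose the clock distributions in $H$ have unbounded support, and those outside $H$ have finite means. For every $\varepsilon>0$ there is $c>0$ such that, for all large $t$,

$$\min\big\{P[L(t)>J_H^+-\varepsilon],\ P[L(t)<J_H^-+\varepsilon]\big\}\ge c\prod_{e\in H}\bar F_e(2t).$$

*Proof.* By symmetry, consider the first probability. Choose $\Gamma$ such that $\liminf L^\Gamma(t)>J_H^+-\varepsilon$ with positive probability.

In the jammed system, each label of $\Gamma$ is unused, or belongs to a clock that is eventually cancelled, or belongs to a clock that lives forever. Clocks of the last kind have distinct events. Using Lemma 3.1 b), we can therefore find a deterministic set $\Gamma'\subset\Gamma$ with distinct events, a number $b$, and an event $G$ of positive probability on which the jammed system has these properties:

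- every used label of $\Gamma\setminus\Gamma'$ is cancelled by time $b$;
- $L^\Gamma(t)>J_H^+-\varepsilon$ for all $t\ge b$;
- for all $t\ge b$, the sojourn containing $t$ is in a plain state or ends by $2t$.

The event $G$ depends only on the inputs outside $\Gamma$. Fix $t\ge b$, and intersect $G$ with the independent event

$$\{X_{n,e}>b\text{ for }(n,e)\in\Gamma\setminus\Gamma'\}\cap\{X_{n,e}>2t\text{ for }(n,e)\in\Gamma'\}.$$

Since speeds are at most one, no clock of $\Gamma$ fires by $2t$ on this intersection. The original and jammed records agree on $[0,2t]$, so $L(t)=L^\Gamma(t)$. The intersection has probability at least

$$P[G]\prod_{(n,e)\in\Gamma\setminus\Gamma'}\bar F_e(b)\ \prod_{e\in H}\bar F_e(2t).$$

The first two factors are positive and do not depend on $t$. ∎

### 4.4. Ergodicity

The same method shows that, under (B) and finite means, the convergence in (A) only asks that a limit which always exists be nonrandom.

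**Property 4.1.** If (B) holds and all clocks have finite means, then $L(t)$ converges almost surely.

*Proof.* Take $H=\emptyset$ and fix rational numbers $a>0$ and $\varepsilon\in(0,1)$. Use the constructions of Section 4.1 without requiring $a>J_\emptyset^+$. Add to the definition of $Y_i$ the condition $\mu_{x_i}(B_\infty)\le\varepsilon/2$.

By Dini's theorem, $\mu_x(B_W)\downarrow\mu_x(B_\infty)$ uniformly on $\mathcal X$. The conclusion of Lemma 4.1 therefore holds for the modified indicators. The argument for (4) now shows that, at regular indices,

$$\mu_{x_i}(B_\infty)\le P[\liminf L(t)\ge a\mid\mathcal F_{\sigma_i}].$$

By Lévy's zero-one law, the right side tends to zero almost surely on $\{\liminf L(t)<a\}$. On this event, the added condition excludes only finitely many regular indices at each level.

Lemma 3.1, the strong law for (5) and (6), and the Borel–Cantelli lemma for (7) show that $\Omega_t$ almost surely holds for all large $t$. Steps 3–5 then give $\limsup L(t)\le a+30\varepsilon$ on $\{\liminf L(t)<a\}$. Varying $a$ and $\varepsilon$ proves the result. ∎

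**Remark 4.1.** Property 4.1 needs neither the positive speeds nor the positive densities used in [2, 7]. It does not contain those results: they allow some distributions excluded by (B), and they give more information about the limit.

### 4.5. Bounds on the confidence probability

**Property 4.2.**

a) If every design satisfies the hypotheses of Theorem 4.1 with the same scale $\Lambda$, and $\Delta_H>0$, then $P[I_t=0]=O(e^{-c\Lambda(t)})$.

b) If the designs are independent and satisfy the hypotheses of Theorem 4.2, and $\Delta_H<0$, then $P[I_t=0]\ge c\prod_{e\in H}\bar F_e(2t)$ for all large $t$.

*Proof.* Call $\theta_1,\dots,\theta_m$ satisfactory. Let $y$ be the midpoint of the two order statistics in (2).

a) There are $r$ satisfactory designs with $J_H^->y$. All but at most $k-r$ of the unsatisfactory designs have $J_H^+<y$. By Theorem 4.1 and a union bound, their sample performances lie strictly on the same respective sides of $y$, except with probability $O(e^{-c\Lambda(t)})$.

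Suppose this happens and $I_t=0$. The observed top $k$ then contain at least $k-r+1$ unsatisfactory designs, and hence a design below $y$. They also omit one of the $r$ satisfactory designs above $y$, which is impossible.

b) There are $m-r+1$ satisfactory designs with $J_H^-<y$, and $k-r+1$ unsatisfactory designs with $J_H^+>y$. By Theorem 4.2 and independence, their sample performances lie strictly on the same respective sides of $y$ with at least the stated probability.

Suppose this happens and $I_t=1$. The top $k$ then contain $r$ satisfactory designs, one of which is below $y$. They must therefore also contain the $k-r+1$ unsatisfactory designs above $y$. This makes $k+1$ designs, which is impossible. ∎

## 5. Systems with light-tailed clocks

**Theorem 5.1.** Suppose that the designs are systems as in Section 2.2, that (A) and (B) hold, and that every clock distribution has an exponential moment. Then, under any dependence between the designs, there is $c>0$ such that

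$$P[I_t(r,k,m)=1]=1-O(e^{-ct}).$$

*Proof.* Take $H=\emptyset$ and $\Lambda(t)=t$. By (A),

$$\Delta_\emptyset=J(\theta_r)-J(\theta_{m+k-r+1})>0 .$$

Apply Property 4.2 a). ∎

**Remark 5.1.** This recovers [17, Theorem 6.3]. A bounded reward process with i.i.d. cycles is a system with one state and one event. The clock is the cycle length, and $\varphi$ generates the reward path from its conditional law given that length. Assumption (B) holds for every cycle distribution, and the regenerative law of large numbers gives the convergence in (A).

An initial delay $\tau_0$ changes $L(t)$ by at most $2\sup|l|\,\tau_0/t$. If $\tau_0$ has an exponential moment, the deviation bounds used in Property 4.2 a) remain valid.

We next show that (B) cannot be relaxed to allow two exceptional events. The example uses a small phase difference between periodic clocks, a mechanism taken from [2].

**Property 5.1.** There are two finite-state, unit-speed designs satisfying (A), with at most two exceptional events active at once, such that all clocks have exponential moments, $\operatorname{Var}L(\theta_j,t)=O(1/t)$, and

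$$P[I_t(1,1,1)=0]\sim 2/t .$$

*Proof.* In the first design, a deterministic event $e_1$ fires at times $1,2,\dots$. A clock uniform on $(0,1)$, also started at zero, fires once, at time $G$. It starts a second deterministic event $e_2$ of period one, and an exponential event of rate one that restarts whenever it fires.

The state records whether the current time lies in one of the intervals $[n,n+G)$, $n\ge1$. These intervals are opened by $e_1$ and closed by $e_2$. If the exponential event fires in one of them, the system enters an absorbing state. The reward rate is one in that state and zero elsewhere.

Let $\zeta$ be the absorption time. For $u>2$,

$$e^{-Gu}\le P[\zeta>u\mid G]\le e^{-G(u-2)}.$$

Integrating over $G$ gives $P[\zeta>u]\sim1/u$. Hence $L(\theta_1,t)=1-\min(\zeta,t)/t\to1$ almost surely, and its variance is at most $E[\min(\zeta,t)^2]/t^2=O(1/t)$.

Let the second design have one exponential event and constant reward rate $1/2$. Then $P[I_t=0]=P[\zeta>t/2]\sim2/t$. ∎

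## 6. Systems with heavy-tailed clocks

**Theorem 6.1.** Assume (B). Let $H$ be the set of events without an exponential moment, and suppose that $H$ is admissible.

a) If $\Delta_H>0$, then $P[I_t=0]=O(e^{-ct})$ under any dependence between the designs.

b) If $\Delta_H<0$, the designs are independent, and $\log\bar F_e(t)=o(t)$ for all $e\in H$, then $t^{-1}\log P[I_t=0]\to0$.

*Proof.* Part a) is Property 4.2 a) with $\Lambda(t)=t$. For b), a distribution without an exponential moment has unbounded support, so Property 4.2 b) applies. The logarithm of its lower bound is $o(t)$. ∎

Thus, for independent designs with these tails and $\Delta_H\ne0$, convergence is exponential if and only if $\Delta_H>0$. The theorem requires neither (A) nor finite means in $H$.

To determine slower rates, we group the events by their tails.

**(C)** There are scales $\Lambda_1,\dots,\Lambda_Q$ with $\Lambda_j=O(\Lambda_{j+1})$ and $\Lambda_Q(t)=t$, and a partition of the events into $Q$ classes, possibly empty. Events of class $j$ are $\Lambda_j$-light. For $j<Q$, they also satisfy $-\log\bar F_e(t)=O(\Lambda_j(t))$.

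Any finite collection of the following distributions satisfies (C).

| Clock distribution | Scale |
|---|---|
| Pareto, index greater than one | $\log(1+t)$ |
| Lognormal | $\log^2(\mathrm e+t)-1$ |
| Weibull, shape $\gamma<1$ | $t^\gamma$ |
| Any distribution with an exponential moment | $t$ |

Let $H_j$ be the union of the first $j$ classes, with $H_0=\emptyset$.

**Theorem 6.2.** Suppose that the designs are independent, that (A), (B) and (C) hold, and that $H_{Q-1}$ is admissible. Suppose also that $\Delta_{H_j}\ne0$ for $1\le j<Q$.

a) If all these margins are positive, then $P[I_t=0]=O(e^{-ct})$.

b) Otherwise, let $j^*$ be the first index with $\Delta_{H_{j^*}}<0$. For all large $t$,

$$e^{-C\Lambda_{j^*}(t)}\le P[I_t=0]\le e^{-c\Lambda_{j^*}(t)}.$$

*Proof.* By (A), $\Delta_{H_0}>0$. Part a) follows from Property 4.2 a) with $H=H_{Q-1}$.

For b), we have $\Delta_{H_{j^*-1}}>0$. Every event outside $H_{j^*-1}$ is $\Lambda_{j^*}$-light, because $\Lambda_{j^*}=O(\Lambda_j)$ for $j\ge j^*$. Property 4.2 a) gives the upper bound.

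For the lower bound, apply Property 4.2 b) with $H=H_{j^*}$. By (C) and the inequality $\Lambda_j(2t)\le2\Lambda_j(t)$,

$$-\sum_{e\in H_{j^*}}\log\bar F_e(2t)=O(\Lambda_{j^*}(t)).$$

Since the scales are unbounded, constant prefactors can be absorbed into the exponents. ∎

**Remark 6.1.** The heaviest tail need not determine the rate. Let $\theta_1$ consist of three independent machines, each earning at rate two while it is up. Up times are exponential with mean one. The repair times have mean one and are, respectively, Pareto, Weibull with shape $1/2$, and exponential.

Then $J(\theta_1)=3$. Jamming the Pareto repair gives $J_{H_1}^-(\theta_1)=2$, and jamming both heavy-tailed repairs gives $J_{H_2}^-(\theta_1)=1$.

Compare $\theta_1$ with an independent ergodic design that satisfies (B), has light-tailed clocks, and has performance $y<3$. For $r=k=m=1$, Theorem 6.2 gives

$$P[I_t=0]=\begin{cases}t^{-\Theta(1)},&2<y<3,\\ e^{-\Theta(\sqrt t)},&1<y<2,\\ O(e^{-ct}),&y<1.\end{cases}$$

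In all three cases, the return time of $\theta_1$ to the state with every machine up has no exponential moment.

## 7. Conclusion

For finite-state discrete event systems with bounded rewards and at most one active clock without a density, exponential convergence of ordinal comparison follows from ergodicity and exponential moments of the clocks. No regeneration structure has to be found. With heavy-tailed clocks, under the conditions of Section 6, the rate is set by the first tail class whose jamming, together with that of the heavier classes, makes the ranking margin negative.

Three questions remain open. The compactness argument gives no explicit value for the constant in the exponent. The case of a zero margin is not decided. Finally, the lower bounds on the error probability assume independent designs, and the corresponding criterion for general couplings remains to be found.
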